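# Tight Capacity Bounds for Partially Ordered Feature Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear classifiers on partially ordered features, Rückert bounded the generalization error by a term of order $L\sqrt{\sum_i d_i\lambda_i/n}$. Here $L$ is the Lipschitz constant of the loss, $d_i$ counts the features of level $i$, and $\lambda_i$ bounds the probability of reaching that level. He asked how tight this is. We determine the best possible bound for monotone losses, up to universal constants, for every partial order, every decay of the $\lambda_i$, every $L$ and every sample size. The zero-one loss is included, and the matching lower bound holds for all learning algorithms. The new capacity depends on the order itself, not only on its level sizes. It can be finite when both Rückert's capacity and the margin-adapted dimension are infinite. For a total order it is $\big(\sum_i(\lambda_i/i)^{2/3}\big)^{3/2}$ instead of $\sum_i\lambda_i$.

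**Key words:** capacity control, partially ordered features, minimax rates, Kolmogorov widths

## 1 Introduction

This paper studies linear classifiers whose Boolean features are partially ordered. Molecule classification is the standard example. Each feature tests for one subgraph, and a molecule that contains a subgraph also contains all of its parts. Rückert [9] showed that this redundancy leaves the VC-dimension unchanged. He then gave two generalization bounds for distributions under which high levels of the order are rarely reached, one for the zero-one loss and one for Lipschitz losses. He left the question of lower bounds open.

His Lipschitz bound follows from the trace bound $L\sqrt{\mathbf E\|x\|^2/n}$ of Bartlett and Mendelson [2]. The closest later work is by Sabato, Srebro and Tishby [10]. They replace $L^2\mathbf E\|x\|^2$ with the margin-adapted dimension, which is essentially the minimum of $\dim V+L^2\mathbf E\operatorname{dist}(x,V)^2$ over subspaces $V$. Their upper bound has an extra logarithmic factor, and their lower bound concerns independent sub-Gaussian features at constant accuracy. Sharp worst-case bounds are also known when the only information is the radius of the data [7] or its dimension [6]. None of these results determines the effect of an order on the features.

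We first attach a sequence of widths to a partial order and describe it combinatorially. Our main results, Theorems 2 and 3, combine these widths into one formula that bounds the generalization error from above and from below. Finally, we evaluate the formula. Rückert's capacity is of the right order for exponential decay and large samples. For slower decay, both it and the margin-adapted dimension can be infinite although the true rate is $n^{-1/2}$.

## 2 Background

Let $\mathcal F$ be a nonempty, finite or countable feature set with a partial order $R$, written $\preceq$. The *level* $\lambda(f)$ is the size of a longest chain ending in $f$. We assume that all levels are finite and that the number $d_i$ of features of level $i$ is finite. A *down-set* is a set that contains $f$ whenever it contains some $g\succeq f$. As in Theorems 2 and 3 of [9], the instance space $\mathcal X_R$ consists of all finite down-sets. We identify sets with their bit vectors. The level $\lambda(x)$ of an instance is the largest level of its features, and is zero for the empty instance.

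Fix $1\ge\lambda_1\ge\lambda_2\ge\dots$ with $\lambda_i\to0$. Let $\mathcal P$ be the set of distributions on $\mathcal X_R\times\{-1,1\}$ with

$$\Pr[\lambda(x)\ge i]\le\lambda_i\quad\text{for all } i.$$

This follows the verbal definition of $\lambda_i$ in [9]. The formula given there takes a maximum over single instances, but the proofs need a bound on the total probability. Levels with $\lambda_i=0$ never occur and are deleted. If $\mathcal F$ is finite, taking $\lambda_i=1$ on all its levels allows every distribution.

A *loss* is a nonincreasing function $l:\mathbb R\to[0,1]$. The true error of $w$ is $\varepsilon_w=\mathbf E\,l(yw^Tx)$, and $\hat\varepsilon_w$ is the corresponding average over $n$ i.i.d. examples. We treat two settings together.

- For $0<L<\infty$, the loss is $L$-Lipschitz and the hypothesis class $\mathcal W$ is the Euclidean unit ball. We put $\gamma=1/L$.
- For $L=\infty$, the loss need not be continuous and $\mathcal W=\mathbb R^{\mathcal F}$. We put $\gamma=1$ and use the convention $\infty\cdot0=0$.

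The ramp loss is $\psi_L(t)=\min\{1,\max\{0,\frac12-Lt\}\}$. Thus $\psi_\infty$ is the zero-one loss with a tie counted as half an error.

The letters $c,C$ denote positive universal constants whose values may change. We write $\asymp$ for equality up to such constants, with a subscript if they depend on a parameter.

## 3 Ordered Feature Sets

We begin with the quantity that governs worst-case distributions and then take the level probabilities into account.

### 3.1 Distribution-Independent Capacity

For a finite partially ordered set $S$ and an integer $k\ge0$, define the squared Kolmogorov width

$$\omega_S(k):=\min_{U\subseteq\mathbb R^S,\ \dim U\le k}\ \ \max_{I\text{ down-set of }S}\operatorname{dist}(I,U)^2,$$

where $U$ ranges over linear subspaces. Clearly $\omega_S(0)=|S|$. The sets $\{f:f\preceq g\}$ form a triangular basis of $\mathbb R^S$ [9, Theorem 1], so $\omega_S(k)=0$ exactly when $k\ge|S|$. If $S'\subseteq S$, then every down-set of $S'$ is the restriction of a down-set of $S$, and hence $\omega_{S'}\le\omega_S$.

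Linear approximation and volumes have been used before to estimate shattering dimensions [3, 8]. For down-sets, the widths can also be read off the order. A *stack of height $h$* in $S$ is a family of disjoint nonempty *cells*, each assigned to one of $h$ ordered layers. We require that whenever $f\prec g$ lie in different cells, the cell of $f$ is in a strictly lower layer. Delete the $k$ largest cells, count the features in the remaining cells, and divide by $h$. Let $\beta_S(k)$ be the largest value obtainable in this way. Note that $\beta_S(0)=|S|$.

**Theorem 1.** *For every finite partially ordered set $S$ and every $k\ge1$,*

$$\omega_S(k)\ge\tfrac14\beta_S(k)\qquad\text{and}\qquad\omega_S\big(\lceil Ck\log 2k\rceil\big)\le C\beta_S(k)\log^2 2k .$$

*Proof.* The second inequality is proved in the Appendix. For the first, fix a stack. By monotonicity in $S$ we may assume that its cells cover $S$. Pick a layer uniformly at random. Let $I$ contain all cells of lower layers and, independently with probability $1/2$, each cell of the chosen layer. Then $I$ is a down-set.

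Let $\Pi$ be the orthogonal projection onto a subspace $U$ of dimension at most $k$. For a cell $D$ put $a_D=\|\Pi D\|^2/|D|$. Taking the variance conditionally on the layer gives

$$\mathbf E\operatorname{dist}(I,U)^2\ge\frac1{4h}\sum_D|D|(1-a_D).$$

The cells are orthogonal, so $0\le a_D\le1$ and $\sum_Da_D\le k$. The sum is therefore at least the total size of all but the $k$ largest cells. ∎

Suppose that $S$ has $m$ elements and that its largest antichain has $a$ elements. Then for all $k\ge0$,

$$a\le k+4\omega_S(k),\qquad m\le32(k+1)\big(k+\omega_S(k)\big),\qquad k\,\omega_S(k)\le3am. \tag{1}$$

For the first estimate, use the antichain as one layer of singletons. The second is trivial unless $1\le k\le m/2$. In that range, take $2k$ consecutive blocks of size $\lfloor m/2k\rfloor$ in a linear extension, one per layer. This gives

$$\beta_S(k)\ge m/(8k), \tag{2}$$

which suffices. The third is trivial unless $2a\le k\le m$. In that range, partition $S$ into $a$ chains by Dilworth's theorem. Cut the chains into at most $k$ intervals of size at most $\lceil2m/k\rceil$, and let $U$ be their span. A down-set splits at most $a$ intervals, so its squared distance to $U$ is at most $3am/k$.

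The next section shows that, over all distributions on a finite feature set, the capacity is of order $\min_k\big(k+L^2\omega_{\mathcal F}(k)\big)$. For $L=\infty$ this is $m$, the VC-dimension. For $L=1$ it lies between $c\max\{a,\sqrt m\}$ and $C\sqrt{am}$, by (1). Under a norm constraint, the order therefore reduces the worst-case capacity to $o(m)$ exactly when $a=o(m)$.

### 3.2 Distribution-Dependent Capacity

Group the levels into *bands* of comparable probability:

$$B_j:=\{f\in\mathcal F:\ 2^{-j-1}<\lambda_{\lambda(f)}\le2^{-j}\},\qquad j=0,1,\dots$$

Each band is a finite, possibly empty, union of consecutive levels. Write $m_j=|B_j|$ and $\omega_j=\omega_{B_j}$, and define

$$G_n(L):=\inf_{J,\,k_0,\dots,k_{J-1}}\left[\sqrt n\,2^{-J}+\sum_{j<J}\sqrt{2^{-j}k_j}+L\sqrt{\sum_{j<J}2^{-j}\omega_j(k_j)}\right]. \tag{3}$$

The infimum is over nonnegative integers. The first term pays for ignoring the instances that reach band $J$. The second pays for $k_j$ directions in band $j$ by their dimension. The third pays for the remaining directions by their norm.

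**Theorem 2.** *Let $0<L\le\infty$. For every loss as in Section 2, every $P\in\mathcal P$ and every $n$,*

$$\mathbf E\sup_{w\in\mathcal W}(\varepsilon_w-\hat\varepsilon_w)\le C\,\frac{G_n(L)}{\sqrt n}.$$

*Moreover, for $0<\delta<1$,*

$$\Pr\left[\forall w\in\mathcal W:\ \varepsilon_w\le\hat\varepsilon_w+C\,\frac{G_n(L)}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}}\right]\ge1-\delta .$$

This bound cannot be improved for any order or any decay.

**Theorem 3.** *Let $0<L\le\infty$ and assume $L^2m_0\ge1$, which holds for instance if $\lambda_1=1$ and $L\ge1$. Then the following hold for every $n$.*

*(a) There is a $P\in\mathcal P$ such that, for every loss,*

$$\mathbf E\sup_{w\in\mathcal W}(\varepsilon_w-\hat\varepsilon_w)\ge c\,\big(l(-\gamma)-l(\gamma)\big)\frac{G_n(L)}{\sqrt n}.$$

*(b) Let $l=\psi_L$. For every learning algorithm that outputs a function $\varphi:\mathcal X_R\to\mathbb R$, there is a $P\in\mathcal P$ with*

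$$\mathbf E\,\psi_L(y\varphi(x))-\inf_{w\in\mathcal W}\varepsilon_w\ge c\,\frac{G_n(L)}{\sqrt n}.$$

*The algorithm may be randomized and may know the distribution of $x$.*

*Without the assumption $L^2m_0\ge1$, both statements hold with $G_n(L)-16$ in place of $G_n(L)$.*

Both theorems are proved in the Appendix. The factor $l(-\gamma)-l(\gamma)$ equals one for the ramp and zero-one losses. For these losses, $G_n(L)/\sqrt n$ is thus the order of both the worst uniform deviation and the minimax excess error over $\mathcal P$, and empirical risk minimization attains it. The correction in the last sentence of Theorem 3 has the same order as the confidence term.

Taking all $k_j=0$ and $J\to\infty$ in (3) gives

$$G_n(L)^2\le2L^2\sum_id_i\lambda_i .$$

For this choice our proof does not use monotonicity of the loss, so it recovers Theorem 3 of [9] up to a constant. For the zero-one loss, (3) becomes

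$$G_n(\infty)=\inf_J\Big[\sqrt n\,2^{-J}+\sum_{j<J}\sqrt{2^{-j}m_j}\Big]. \tag{4}$$

This replaces $\sqrt{D_R}$ in Theorem 2 of [9]. That quantity requires finitely many levels and satisfies $D_R\ge n\log\sum_i\lambda_i$, whereas $G_n(\infty)/\sqrt n$ always tends to zero. Formula (4) is a relative of the Borisov–Durst condition for discrete distributions [4]. The harder case is $L<\infty$, where all bands share one norm constraint.

Theorem 1 also gives a purely combinatorial form of the bound: replacing $\omega_j$ by $\beta_{B_j}$ changes (3) by a factor of at most $C\log 2n$. To see this, note that in either version one may assume $k_j\le n$, since otherwise lowering $J$ to $j$ does not increase the bracket. Then apply Theorem 1 to each band with $k_j\geq 1$.

### 3.3 Capacity Estimates for Specific Orders

Call $K(L):=\sup_nG_n(L)^2$ the *capacity*. It is finite exactly when the minimax rate is $O(n^{-1/2})$. With a single band $B_0=\mathcal F$ we get $K(L)\asymp\min_k(k+L^2\omega_{\mathcal F}(k))$, as announced in Section 3.1.

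Now let $\lambda_1=1$ and $L=1$. Another finite $L$ changes $G_n$ by a factor of at most $\max\{L,1/L\}$. Every value $F$ of the bracket in (3) satisfies

$$F\ge1\qquad\text{and}\qquad\sum_{j<J}2^{-j}\big(k_j+\omega_j(k_j)\big)\le F^2. \tag{5}$$

**Total orders and orders with small antichains.** Suppose that all antichains have size at most $a$. Put

$$b_j=(4^{-j}m_j)^{1/3},\qquad Z_J=\sum_{j<J}b_j,\qquad\Phi_n=\inf_J\big[\sqrt n\,2^{-J}+Z_J^{3/4}\big].$$

We claim that

$$c\,\Phi_n\le G_n(1)\le Ca^{1/4}\Phi_n. \tag{6}$$

The second estimate in (1), Hölder's inequality and (5) give

$$Z_J\le C\Big(\sum_{j<J}\sqrt{2^{-j}(k_j+1)}\Big)^{2/3}\Big(\sum_{j<J}2^{-j}(k_j+\omega_j(k_j))\Big)^{1/3}\le CF^{4/3},$$

which proves the lower bound. For the upper bound, the case $J=0$ is trivial. For $J\ge1$ we have $Z_J\ge1$, and we take $k_j=\lceil2^jb_j^2\sqrt{a/Z_J}\rceil$. The second term of (3) is then at most $4+a^{1/4}Z_J^{3/4}$. By the last estimate in (1), the third is at most $\sqrt3\,a^{1/4}Z_J^{3/4}$.

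For a total order, let $M_j=m_0+\dots+m_j$. Subadditivity of the cube root gives $Z_J\asymp\sum_{j<J}(4^{-j}M_j)^{1/3}$. We have $M_j^{1/3}\asymp\sum_{i\le M_j}i^{-2/3}$, and a level $i$ satisfies $i\le M_j$ exactly when $\lambda_i>2^{-j-1}$. Exchanging the sums yields

$$K(1)\asymp\Big(\sum_i(\lambda_i/i)^{2/3}\Big)^{3/2},$$

where $i$ ranges over the levels of $\mathcal F$.

For the infinite chain with $\lambda_i=i^{-s}$ we have $M_j\asymp_s2^{j/s}$. By (6), the minimax rate for $n\ge2$ is

$$\frac{G_n(1)}{\sqrt n}\asymp_s\begin{cases}n^{-1/2}&s>1/2,\\ n^{-1/2}(\log n)^{3/4}&s=1/2,\\ n^{-2s/(2s+1)}&0<s<1/2.\end{cases}$$

The bounds of [2, 9, 10] are all infinite for the distribution with exactly these tails when $s\le1$. Indeed, $\mathbf E\|x\|^2=\sum_i\lambda_i=\infty$. If $x^{(i)}$ is the instance of level $i$, then $x^{(i)}/\sqrt i\to0$ weakly. Hence $\operatorname{dist}(x^{(i)},V)^2\sim i$ for every finite-dimensional $V$, and $\mathbf E\operatorname{dist}(x,V)^2=\infty$ as well.

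**Exponential decay.** Let the order be arbitrary and let $\lambda_i=\alpha^{i-1}$ with $0<\alpha<1$. A band has at most $q=\lceil1/\log_2(1/\alpha)\rceil$ levels, and each level is an antichain. So (1) gives $k+4\omega_j(k)\ge m_j/q$. Using (5) in one direction and $k_j=0$ in the other, we obtain

$$G_n(1)\asymp_\alpha\inf_J\Big[\sqrt n\,2^{-J}+\Big(\sum_{j<J}2^{-j}m_j\Big)^{1/2}\Big],\qquad K(1)\asymp_\alpha\sum_id_i\lambda_i .$$

In this regime Rückert's sufficient condition for finite capacity is also necessary. This covers the itemset, substring, subtree and subgraph orders.

We also obtain the rate when his sum diverges. For substrings over $h\ge2$ letters, $d_i=h^{i-1}$. The rate is $\sqrt{(\log n)/n}$ if $h\alpha=1$, and $n^{-\log(1/\alpha)/\log(h/\alpha)}$ if $h\alpha>1$. By (4), the zero-one loss has the same rate for $h\alpha>1$ and the rate $(\log n)/\sqrt n$ for $h\alpha=1$.

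## 4 Conclusion

Formula (3) gives the best generalization bound, up to constants, that can be derived from a partial order and its level probabilities. This answers the tightness question of [9] for monotone losses.

The lower bound concerns the worst distribution in $\mathcal P$, on the full space $\mathcal X_R$. If only some down-sets can occur, such as the substring sets of single strings, Theorem 2 still applies but need not be tight. Finding the exact rates for such restricted spaces is a natural next question. We also do not know whether the logarithms in Theorem 1 can be removed.

## 5 Appendix

### 5.1 Proof of Theorem 1

It remains to prove the second inequality. The construction adapts Talagrand's random monotone DNF [11] to an arbitrary order.

Write $m=|S|$, $\beta=\beta_S(k)$ and $\kappa=\log2k$. If $m<2k$, the left side is zero. So we may assume (2). Fix a distribution $\mu$ on down-sets $I$, and define the pseudometric

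$$d(f,g)=\Pr_{I\sim\mu}[I\text{ contains exactly one of }f,g].$$

For $0<r\le1$ put

$$t=\tfrac2r\log(320k^2),\qquad h=\lfloor t\rfloor+1,\qquad v=\lceil h\beta/k\rceil .$$

By (2), $v\ge m/(8k^2)$. Call $A\subseteq S$ *sparse* if each $f\in A$ has at most $v$ points of $A$ within distance $r$, itself included.

*Step 1: a sparse set $A$ has at most $60kv$ elements.* A *term* $T$ is the intersection of a Poisson number, with mean $t$, of independent samples from $\mu$. The empty intersection is $S$. Every term is a down-set, and

$$\pi_f:=\Pr[f\in T]=e^{-t\Pr[f\notin I]},\qquad\Pr[f,g\in T]=\sqrt{\pi_f\pi_g}\,e^{-td(f,g)/2}.$$

Partition $A$ into the sets $A_i=\{f\in A:e^{-i-1}<\pi_f\le e^{-i}\}$ for $0\le i<h$. For each $i$ draw $M=\lceil e^i\rceil$ independent terms. Keep $f\in A_i$ if it lies in exactly one of these terms, and that term contains at most $v$ points of $A_i$ farther than $r$ from $f$.

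The first condition has probability

$$M\pi_f(1-\pi_f)^{M-1}\ge e^{-1}(1-1/e)^e>1/10 .$$

The expected number of pairs $(T,g)$ with $g\in A_i$, $d(f,g)>r$ and $f,g\in T$ is at most $2me^{-tr/2}\le v/20$. By Markov's inequality, $f$ is kept with probability at least $1/20$. Fix an outcome in which at least $|A|/20$ points are kept.

The kept points of $A_i$ that lie in the same term form a cell of layer $i$. Each cell has at most $2v$ points, because $A$ is sparse. If $f\prec g$ are kept, then $\pi_f\ge\pi_g$, so the layer of $f$ is not higher than that of $g$. If the layers agree, the term containing $g$ contains $f$, so the cells agree. We have therefore built a stack, and $|A|/20-2kv\le h\beta\le kv$.

*Step 2: clustering at one scale.* Let $A$ be a maximal sparse set. Adding any $f\notin A$ destroys sparseness, so $f$ has at least $v$ points of $A$ within distance $2r$. Let $Y_r$ be a maximal subset of $S\setminus A$ with pairwise distances greater than $4r$. Then $|Y_r|\le|A|/v\le60k$, and all of $S\setminus A$ lies within $4r$ of $Y_r$.

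If $v=1$, add $A$ to $Y_r$. Otherwise $v\le2h\beta/k$, so $|A|\le120h\beta$. In both cases $|Y_r|\le120k$, and at most $C\kappa\beta/r$ features are farther than $4r$ from $Y_r$.

*Step 3: all scales.* Let $Y$ consist of one arbitrary feature and the sets $Y_r$ for $r=2^{-i}$, $0\le i\le\lceil\log_2k\rceil$. Then $|Y|\le k':=Ck\kappa$. Each feature has either $d(f,Y)\le4/k$, or $4r<d(f,Y)\le8r$ for one of these $r$. Hence, by (2),

$$\sum_fd(f,Y)\le\frac{4m}k+\sum_r8r\cdot\frac{C\kappa\beta}r\le\tau:=C\kappa^2\beta .$$

Assign each feature to a nearest point of $Y$, and let $U$ be the space of vectors that are constant on each resulting class. Approximating the bit of each feature by the bit of its assigned point shows that $\mathbf E_\mu\operatorname{dist}(I,U)^2\le\tau$. Also $\dim U\le k'$.

*Step 4: removing $\mu$.* Consider the compact convex set of symmetric matrices $Q$ with eigenvalues in $[0,1]$ and trace at most $k'$. By Step 3, for every $\mu$ some such $Q$ has $\mathbf E_\mu[\|I\|^2-I^TQI]\le\tau$. By the minimax theorem, a single $Q$ has $\|I\|^2-I^TQI\le\tau$ for all down-sets $I$. Its eigenvectors with eigenvalue above $1/2$ span a space of dimension at most $2k'$, and every down-set has squared distance at most $2\tau$ from this space. ∎

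### 5.2 Proof of Theorem 2

We use three published facts. Below, $\sigma$ is a vector of independent uniform signs and $\xi$ is a standard Gaussian vector.

- **Majorizing measures** [12]. For every bounded nonempty $E\subseteq\mathbb R^N$ there are sets $E_s$, $s\geq 0$, with $|E_0|=1$ and $|E_s|\le2^{2^s}$ such that
$$\sup_{e\in E}\sum_s2^{s/2}\operatorname{dist}(e,E_s)\le C\,\mathbf E\sup_{e\in E}\xi^Te .$$
- **Generic chaining** [12]. If $T,T_0,T_1,\ldots\subseteq\mathbb R^N$ satisfy $|T_0|=1$ and $\log|T_s|\le C2^s$, then
$$\mathbf E\sup_{t\in T}\sigma^Tt\le C'\sup_{t\in T}\sum_s2^{s/2}\operatorname{dist}(t,T_s),$$
where $C'$ depends only on $C$.
- **Pseudo-dimension** ([5]; [1, Chapters 11 and 18]). Apply a monotone $l:\mathbb R\to[0,1]$ coordinatewise to an affine subspace of $\mathbb R^N$ of dimension at most $d$, where $d\ge1$. The image has pseudo-dimension at most $d$. For every integer $p\ge1$ it can therefore be covered by $2^{Cdp}$ Euclidean balls of radius $2^{-p}\sqrt N$.

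Covering first a small-norm part and then a low-dimensional part is an idea of [10]. The next lemma does this along a chain of subspaces, within a single generic chaining argument.

**Lemma 1.** *Let $V_0\subseteq\dots\subseteq V_{J-1}$ be finite-dimensional spaces of finitely supported vectors. For $i=1,\dots,N$ let $z_i=v_i+r_i$ be finitely supported, with $v_i\in V_{j(i)}$. Put $n_j=|\{i:j(i)=j\}|$ and $\rho^2=\sum_i\|r_i\|^2$. Then*

$$\mathbf E\sup_{w\in\mathcal W}\sum_i\sigma_i\,l(w^Tz_i)\le C\Big(\sum_j\sqrt{n_j\dim V_j}+L\rho\Big).$$

For $J=1$ this gives the Rademacher bound of [10] without its logarithmic factor.

*Proof.* Put $e(w)=(w^Tr_i)_i$ and $t(w)=(l(w^Tz_i))_i$. If $L<\infty$, then $\mathbf E\sup_w\xi^Te(w)=\mathbf E\|\sum_i\xi_ir_i\|\le\rho$. So there are sets $E_s$ as above with

$$\sum_s2^{s/2}\operatorname{dist}(e(w),E_s)\le C\rho\quad\text{for all }w\in\mathcal W.$$

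If $L=\infty$, we may assume $\rho=0$ and take $E_s=\{0\}$.

For $q\ge0$ let $A_q=\{i:2^{q-1}<\dim V_{j(i)}\le2^q\}$. Because the spaces are nested, the $v_i$ with $i\in A_q$ span a space of dimension at most $2^q$. For each $e\in E_s$ we form a product set, choosing its factors as follows.

- On $A_q$ with $q<s$, use the centers of a cover of $\{(l(w^Tv_i+e_i))_{i\in A_q}:w\in\mathcal W\}$ by $2^{C2^q(s-q)}$ balls of radius $2^{q-s}\sqrt{|A_q|}$.
- On $A_q$ with $q\ge s$, use the zero vector.
- On a remaining coordinate $i$ we have $v_i=0$. Use the value $l(e_i)$.

Let $T_s$ be the union of these products over $e\in E_s$. Then $|T_0|=1$, and $\log|T_s|\le C2^s$ because $\sum_{q<s}2^q(s-q)\le2^{s+1}$. Replacing $e(w)$ by its nearest point in $E_s$ and then using the covers gives

$$\operatorname{dist}(t(w),T_s)\le L\operatorname{dist}(e(w),E_s)+\sum_q\min\{1,2^{q-s}\}\sqrt{|A_q|}.$$

Multiply by $2^{s/2}$ and sum over $s$. The result is at most $CL\rho+C\sum_q\sqrt{2^q|A_q|}$, and $\sum_q\sqrt{2^q|A_q|}\le\sum_j\sqrt{2n_j\dim V_j}$. Generic chaining completes the proof. ∎

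*Proof of Theorem 2.* Fix $J$ and $k_0,\dots,k_{J-1}$ for which the bracket in (3) is finite. Let $U_j\subseteq\mathbb R^{B_j}$ attain $\omega_j(k_j)$, and put $V_j=U_0\oplus\dots\oplus U_j$. Let $j(x)$ be the last band that $x$ meets, with $j(\emptyset)=0$. The definition of the bands gives $\Pr[j(x)\ge j]\le2^{-j}$.

Each $x\cap B_j$ is a down-set of $B_j$. So if $j(x)<J$, then

$$\operatorname{dist}(yx,V_{j(x)})^2\le\sum_{j\le j(x)}\omega_j(k_j).$$

Apply Lemma 1 to those $z_i=y_ix_i$ with $j(x_i)<J$, taking $v_i$ to be the projection of $z_i$ onto $V_{j(x_i)}$. Averaging over the sample,

$$\mathbf E\rho^2\le n\sum_{j<J}2^{-j}\omega_j(k_j)$$

and

$$\mathbf E\sum_{j<J}\sqrt{n_j\dim V_j}\le\sum_{j<J}\sqrt{n2^{-j}}\sum_{i\le j}\sqrt{k_i}\le4\sum_{i<J}\sqrt{n2^{-i}k_i}.$$

Each other example adds at most one to the Rademacher sum, and their expected number is at most $n2^{-J}$. Symmetrization states that

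$$\mathbf E\sup_w(\varepsilon_w-\hat\varepsilon_w)\le\frac2n\,\mathbf E\sup_w\sum_{i=1}^n\sigma_i\,l(y_iw^Tx_i).$$

The right side is thus at most $C/\sqrt n$ times the bracket in (3). Taking the infimum proves the first claim. Changing one example changes $\sup_w(\varepsilon_w-\hat\varepsilon_w)$ by at most $1/n$, so McDiarmid's inequality gives the second. ∎

### 5.3 Proof of Theorem 3

Write $G=G_n(L)$. We first decide how many instances to place in each band.

**Lemma 2.** *There are integers $0\le N_j\le n2^{-j}$, with $N_j<m_j$ whenever $N_j>0$, such that*

$$\sum_{j:N_j>0}\frac{N_j}{\omega_j(N_j)}\le\frac{L^2}4\qquad\text{and}\qquad\sum_j\sqrt{2^{-j}N_j}\ge\frac G4-4 .$$

*Proof.* We may assume $G>16$. Put $\theta=G/L^2$, which is zero if $L=\infty$. Let $k_j$ be the least $k\ge1$ with $\omega_j(k)\le\theta\sqrt{2^jk}$. Let $J$ be the least $j$ with $k_j>n2^{-j}$, and set

$$H=\sqrt n\,2^{-J}+\sum_{j<J}\sqrt{2^{-j}k_j}.$$

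Then $\sum_{j<J}2^{-j}\omega_j(k_j)\le\theta H$. Hence (3) gives $G\le H+\sqrt{GH}$, which forces $H\ge G/4$.

Start with $N_j=\min\{k_j-1,\lfloor n2^{-j}\rfloor\}$. We have $k_j=N_j+1$ for $j<J$, and $n2^{-J}<N_J+1$. Therefore

$$H\le\sum_{j\le J}\sqrt{2^{-j}(N_j+1)}\le\sum_j\sqrt{2^{-j}N_j}+4 .$$

While $\sum_j\sqrt{2^{-j}N_j}$ exceeds $G/4$, decrease some positive $N_j$ by one. Each step lowers the sum by at most one, so its final value lies in $[G/4-4,\,G/4]$.

If $N_j>0$, then $N_j<k_j$ implies $\omega_j(N_j)>\theta\sqrt{2^jN_j}\ge0$. In particular $N_j<m_j$. For finite $L$ it also follows that

$$\sum_{j:N_j>0}\frac{N_j}{\omega_j(N_j)}\le\frac1\theta\sum_j\sqrt{2^{-j}N_j}\le\frac{L^2}4 .\qquad∎$$

Next we choose the instances. Weights on an early band also act on instances from later bands. We cancel this effect by making the weights in each band sum to zero and letting each instance contain all earlier bands entirely. Within a band we use the classical maximal-volume construction of an Auerbach basis.

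**Lemma 3.** *There are finitely many distinct nonempty instances $z_t$ and masses $p_t\ge1/(4n)$ with the following properties.*

1. *Giving mass $p_t$ to $z_t$ and the remaining mass to the empty instance satisfies the level constraints of $\mathcal P$.*
2. *For at least three quarters of all sign vectors $\sigma$, some $w_\sigma\in\mathcal W$ has $w_\sigma^Tz_t=\gamma\sigma_t$ for all $t$.*
3. *$\sum_t\sqrt{p_t}\ge(G-16)/8$. If $L^2m_0\ge1$, one can instead achieve $\sum_t\sqrt{p_t}\ge G/32$.*

*Proof.* Consider a band with $N=N_j>0$, and let $\mathbf 1$ be its all-ones vector. Choose down-sets $I_1,\dots,I_N$ of $B_j$ that maximize the volume of the parallelepiped spanned by $\mathbf 1,I_1,\dots,I_N$. This volume is positive, because $N<m_j$ and the down-sets span $\mathbb R^{B_j}$.

Let $U_t$ be the $N$-dimensional span of $\mathbf 1$ and the $I_s$ with $s\ne t$. By maximality, no down-set is farther from $U_t$ than $I_t$. So the component $v_t$ of $I_t$ orthogonal to $U_t$ has $\|v_t\|^2\ge\omega_j(N)$. Define

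$$u_t=v_t/\|v_t\|^2,\qquad z_t=B_0\cup\dots\cup B_{j-1}\cup I_t,\qquad p_t=2^{-j-2}/N_j,$$

where $u_t$ is extended by zero outside $B_j$. The set $z_t$ is a down-set of $\mathcal F$, and $p_t\ge1/(4n)$.

Now let $t$ range over the instances from all bands. On $B_j$, an instance from an earlier band is zero and an instance from a later band equals $\mathbf 1$. Hence $u_t^Tz_s$ is one for $s=t$ and zero otherwise, both within and across bands. In particular the instances are distinct and nonempty.

The vector $w_\sigma=\gamma\sum_t\sigma_tu_t$ takes the values required in property 2. For $L=\infty$ it always lies in $\mathcal W$. For finite $L$, Lemma 2 gives

$$\mathbf E_\sigma\|w_\sigma\|^2=L^{-2}\sum_t\|u_t\|^2\le1/4,$$

and Markov's inequality proves property 2.

The masses sum to at most $1/2$. If level $i$ belongs to band $j$, then the instances of level at least $i$ have total mass at most $\sum_{j'\ge j}2^{-j'-2}=2^{-j-1}<\lambda_i$. This proves property 1. Moreover, $\sum_t\sqrt{p_t}=\frac12\sum_j\sqrt{2^{-j}N_j}\ge(G-16)/8$.

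The last bound is at least $G/32$ if $G\ge22$. If $G<22$ and $L^2m_0\ge1$, use instead the single instance $z=B_0$ with mass $1/2$ and $w_\sigma=\gamma\sigma z/m_0$. Properties 1 and 2 hold, and $\sqrt{1/2}\ge G/32$. ∎

*Proof of Theorem 3.* We use the distribution of $x$ from Lemma 3. Call $\sigma$ *good* if it satisfies property 2.

(a) Let the labels be independent uniform signs. Let $S_t$ be the sum of the labels observed at $z_t$, and let $\sigma_t$ be its sign, with ties broken by independent coins. By symmetry, $\sigma$ is uniform and independent of the pair formed by $(x_i)_i$ and $(|S_t|)_t$.

Put $\Delta=l(-\gamma)-l(\gamma)$. For good $\sigma$, the loss of $w_\sigma$ on $(z_t,y)$ is $\frac12(l(\gamma)+l(-\gamma))-\frac\Delta2\sigma_ty$. On the empty instance it is $l(0)$. Thus

$$\varepsilon_{w_\sigma}-\hat\varepsilon_{w_\sigma}=\frac\Delta{2n}\sum_t|S_t|+\zeta,$$

where $\zeta$ has mean zero and depends only on $(x_i)_i$. For other $\sigma$ use $w=0$, whose deviation is zero.

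We have $\mathbf ES_t^2=np_t$ and $\mathbf ES_t^4\le np_t+3(np_t)^2\le7(np_t)^2$. Hölder's inequality gives $\mathbf E|S_t|\ge\sqrt{np_t/7}$. By the independence noted above,

$$\mathbf E\sup_w(\varepsilon_w-\hat\varepsilon_w)\ge\frac34\cdot\frac\Delta{2n}\sum_t\sqrt{np_t/7}\ge\frac\Delta8\sum_t\sqrt{p_t/n}.$$

Property 3 now proves (a).

(b) We use Assouad's method [13]. Put $\eta_t=1/(4\sqrt{np_t})\le1/2$. Under $P_\sigma$, let $\mathbf E[y\mid z_t]=\eta_t\sigma_t$ and let the label of the empty instance be uniform. Since $\psi_L(-u)=1-\psi_L(u)$, a predictor $\varphi$ has error

$$\frac12-\frac12\sum_tp_t\eta_t\sigma_tb_t,\qquad\text{where } b_t=1-2\psi_L(\varphi(z_t))\in[-1,1].$$

Let $A=\frac12\sum_tp_t\eta_t$ and draw $\sigma$ uniformly. For good $\sigma$ the classifier $w_\sigma$ has error $\frac12-A$, and $w=0$ always has error $\frac12$. So the average of $\inf_w\varepsilon_w$ is at most $\frac12-\frac34A$.

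If two sign vectors differ only in $\sigma_t$, the Kullback–Leibler divergence between their sample distributions is

$$np_t\eta_t\log\frac{1+\eta_t}{1-\eta_t}\le4np_t\eta_t^2=\frac14 .$$

By Pinsker's inequality their total variation distance is at most $1/2$. Hence $\mathbf E[\sigma_tb_t]\le1/2$ for every algorithm, and its average error is at least $\frac12-\frac12A$. For some $\sigma$, its expected excess error is therefore at least

$$\frac A4=\frac1{32}\sum_t\sqrt{p_t/n}.$$

All $P_\sigma$ belong to $\mathcal P$ and have the same distribution of $x$, so property 3 proves (b). ∎
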